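# Minimax-Optimal Input Estimation under Feedback with a Calibrated Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the inputs of a known linear system from noisy outputs, when the inputs come from an unknown Lipschitz policy. The bias–variance bound of Curi, Levy and Krause for this problem can fail under feedback. We give an estimator whose bound holds in closed loop, at all time steps simultaneously, without knowledge of the Lipschitz constant. In open loop it implies the simultaneous form of their bound up to an absolute constant. Under feedback it uses the law of the sensor noise, since consistency is impossible without information about this law. For every bounded sensor law, we show that the minimax average error for a time-invariant policy with $n$ outputs and $T$ steps is of exact order $T^{-1/(n+2)}$. This is the rate attainable with a noiseless sensor, and a calibration record suffices to reach it. The main tool is a Bernstein-type inequality for factors of trigonometric polynomials.

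## 1 Introduction

A recording of a teacher often shows what a system did but not which commands produced that behaviour. Curi et al. [2018, 2019] proposed to estimate the missing inputs with a model of the system and then clone the policy from these estimates. Their main result [2018, Proposition 2] bounds the error of their estimator, AdaL-IE, by an optimized sum of bias and variance terms.

A teacher who uses feedback creates a difficulty that this analysis does not cover. Steps with similar outputs have similar inputs, so one would like to average over them. However, selecting steps by their outputs also selects their measurement noise, which then no longer averages to zero. In this paper we remove this bias and lose nothing in the rate of convergence.

### Related Work

**Input Estimation:** Gillijns and De Moor [2007] give a minimum-variance unbiased estimator, which does not exploit regularity of the input. AdaL-IE does so by adapting the nearest-neighbour analysis of Anava and Levy [2016]. In open loop, the problem is one of estimating a linear functional, for which linear methods are well understood [Donoho, 1994]. Delattre and Gaïffas [2011] prove data-dependent bounds for adaptively generated covariates, but their martingale-error assumption fails with a noisy sensor. Linton and Mammen [2008] treat serially correlated errors asymptotically, under mixing conditions.

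**Imitation Learning:** Torabi et al. [2018] label demonstrations with a learned inverse model. Swamy et al. [2022] address temporally correlated noise, and Bo and Ghassami [2026] address measurement error. Both of these last two works assume recorded actions.

**Bias Correction:** Our correction is an instance of the "$u,v$" method [Robbins, 1988, Zhang, 2005]. For additive noise, the relevant operator is the logarithmic derivative of the characteristic function [Raphan and Simoncelli, 2011, Torres, 2026]. It has poles wherever that function vanishes. One can instead pass through deconvolution, and then inherit its rates [Vashistha et al., 2026]. We bound the variance of the correction uniformly over all bounded laws. The argument is inspired by Hörmander's [1955] inequality, which controls a differential operator with differentiated symbol by the original operator on compactly supported functions.

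**Our Contribution:** Theorem 1 replaces the bound of Curi et al. by one that is valid under feedback. It requires no stability, mixing or noise density. Theorem 2 gives matching upper and lower rates for every bounded sensor law, with no logarithmic gap.

## 2 Background, Assumptions, and Problem Statement

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_p$ for the $L^p$ norm of a function. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_n$ hides one depending only on $n$. We set $[T]=\{1,\dots,T\}$, with $T\ge3$.

**Linear Dynamical Systems.** The system is
$$x_{t+1}=Ax_t+Bu_t+\epsilon_t,\qquad y_t=Cx_t+\nu_t\in\mathbb R^n,\qquad u_t=f(t,y_t).$$
Like Curi et al., we first take $B=C=I$. Section 4.3 treats general systems.

**Problem Statement:** Given the system matrices and $y_{1:T+1}$, estimate $u_{1:T}$.

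### Assumptions

**Assumption 1.** $\|u_s-u_t\|\le L\,d(s,t)$, where $d(s,t)=d_\tau(s,t)+d_y(y_s,y_t)$. The pseudometrics $d_\tau,d_y$ are known, and $d_y(y,y')\le\|y-y'\|$. The constant $L$ is unknown.

**Assumption 2.** The initial state and all noise variables are independent. The noise variables have mean zero and norm at most a known $b>0$. The $\nu_t$ have a common law $P$.

**Assumption 3.** The law $P$ is known.

**Remark 1.** Open-loop inputs correspond to $d_y=0$, and time-invariant policies to $d_\tau=0$. Assumption 3 is not made by Curi et al. We do not need it to recover their bound in open loop, and Section 3 shows that it cannot simply be dropped in closed loop. We dispense with two of their assumptions: an unbiased estimate of the initial state, and invertibility of $H_\tau=\sum_{i=0}^{\tau-1}A^i$.

**The earlier bound.** For $\alpha$ in the simplex $\Delta_T$ and $0\le i\le T$, put $\beta_i=\sum_{\tau\ge\max(i,1)}\alpha_\tau\|H_\tau^{-1}A^{\tau-i}\|$. Proposition 2 of Curi et al. states that the error at time $t$ is at most $\mathcal B_t(\delta)$ with probability $1-\delta$, where
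$$\mathcal B_t(\delta)^2=2\min_{\alpha\in\Delta_T}\Big\{36b^2\big(1+\sqrt{\log(1/\delta)}\big)^2\alpha^\top Q\alpha+L^2(\alpha^\top q_t)^2\Big\},$$
$$\alpha^\top Q\alpha=\sum_{i=0}^T\beta_i^2+\sum_{\tau=1}^T\alpha_\tau^2\|H_\tau^{-1}\|^2,\qquad \alpha^\top q_t=\sum_{i=1}^T\beta_i\,d(i,t).$$

## 3 Unsupervised Imitation Learning Algorithm

We keep the two stages of Curi et al., input estimation followed by supervised learning, and replace the first. The following example shows why.

**Example.** Let $n=1$, $A=L=1/2$, $b=1$ and $d(s,t)=|y_s-y_t|$. Consider two teachers.

1. The sensor is exact, $x_1$ and the $\epsilon_t$ are uniform signs, and $f(y)=-y/2$.
2. The $\nu_t$ are uniform signs, $x_1=\epsilon_t=0$, and $f=0$.

Both produce independent uniform signs as outputs, yet their inputs differ by $1/2$. An estimator with no information about $P$ therefore errs by at least $1/4$, with probability at least $1/2$, for one of them. Such ambiguity is a classical feature of closed-loop identification [Gustavsson et al., 1977].

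Nevertheless, $\mathcal B_t(\delta)\to0$ almost surely as $T\to\infty$. To see this, fix $k$ and let $\alpha$ be uniform on $k$ times at which the last $k$ outputs all equal $y_t$. Since $H_\tau\ge1$, we get $\alpha^\top q_t\le2^{2-k}$, and Young's convolution inequality gives $\alpha^\top Q\alpha\le5/k$. Thus the earlier bound fails here for $\delta<1/2$. Its proof applies Hoeffding's inequality with weights that depend on the noise. Scaling up $b$ gives the same conclusion for $d_\tau(s,t)=|s-t|$.

Our procedure uses $P$ to resolve the ambiguity. Its steps are defined in the next section.

**Algorithm 1: Imitation learning with a calibrated sensor**

1. Compute a correction kernel for each bandwidth by solving (4).
2. For each $t$, form the candidate estimates and combine them by (6) to get $\hat u_t$.
3. Fit a policy to the pairs $(y_t,\hat u_t)$.

## 4 Corrected Local Input Estimator

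### 4.1 Estimator architecture

Put $\mu=\|A\|$ and $\sigma=(2+\mu)b$. Inverting one step of the dynamics gives
$$z_s=y_{s+1}-Ay_s=u_s-A\nu_s+(\epsilon_s+\nu_{s+1}),\qquad\|z_s-u_s\|\le\sigma.\tag{1}$$
Suppose we average the $z_s$ with weights $w(y_s-c)$, localized near a point $c$. Only the term $A\nu_s$ is correlated with the weight. We cancel it with a second kernel $v$ that satisfies
$$\mathbb E\,v(x+\nu)\approx\mathbb E[\nu\,w(x+\nu)]$$
for all relevant $x$, where $\nu\sim P$.

To delimit these $x$, fix $R\ge b$ and any predictions $\hat y_s$ computed from $y_{1:s-1}$. We use the correction when the observable condition
$$\max_{s\in[T]}\|y_s-\hat y_s\|_\infty\le R\tag{2}$$
holds. With $\hat y_s=0$, this says that the outputs stay in a box. With $\hat y_s=y_{s-1}$ for $s\ge2$, it allows unbounded trajectories with bounded steps.

A *window* is a closed $d_\tau$-ball $I\subseteq[T]$, and $\operatorname{diam}I$ is its $d_\tau$-diameter. There are at most $T^2$ windows. The bandwidths form the set $\mathcal H=\{2^{-i}R:0\le i\le\log_2T\}$. Let $c_h(t)$ be a point of $h\mathbb Z^n$ nearest to $y_t$, and let $\chi_s(c)=\mathbb 1\{\|\hat y_s-c\|_\infty\le3R\}$. The corrected average is
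$$\tilde u(I,h,c)=\frac1{W_c}\sum_{s\in I}\chi_s(c)\big[w(y_s-c)z_s+A\,v(y_s-c)\big],\qquad W_c=\sum_{s\in I}\chi_s(c)w(y_s-c).\tag{3}$$
The kernels $w$ and $v$ depend on $h$ and are constructed next.

### 4.2 Optimization Problem

Let $w_0$ be the indicator of $[-h/2,h/2]^n$, and put $\kappa=h^{-n}w_0$ and $\Omega=[-6R,6R]^n$. Define $v_0$ and $\Lambda_h\ge0$ by the ridge regression
$$h^n\Lambda_h^2=\min_{v_0\in L^2(\mathbb R^n;\mathbb R^n)}\ \|v_0\|_2^2+T^2\int_\Omega\big\|\mathbb E[v_0(x+\nu)-\nu\,w_0(x+\nu)]\big\|^2dx.\tag{4}$$
Then set $w=\kappa*\kappa*w_0$ and $v=\kappa*\kappa*v_0$. The two terms in (4) control the variance and the bias of the correction. The problem does not involve the demonstration.

Our key estimate says that $\Lambda_h$ stays bounded as the bandwidth shrinks, whatever the law $P$.

**Proposition 1.** For every law $P$ on the ball of radius $b$, centred or not, and every $h\in\mathcal H$,
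$$\Lambda_h^2\lesssim n\,(b+h\log T)(R+h\log T).$$

*Proof.* In Appendix A. □

The effective noise level is $a_h=\sigma+\mu\Lambda_h$. For $h\le b/\log T$ it satisfies $a_h\lesssim\sigma+\mu\sqrt{nbR}$.

Fix $\delta\in(0,1)$, and let $\ell=\log(8T^2/\delta)$ and $\ell'=(n+3)\ell$. Define
$$e_s(c)=\chi_s(c)\big[\sigma w(y_s-c)+\mu\|v(y_s-c)\|\big],\qquad V_c=\sum_{s\in I}e_s(c)^2,$$
$$r(I,h,c)=\frac{4\sqrt{\ell'V_c}+10a_h\ell'}{W_c}.\tag{5}$$
At time $t$ we form the following candidates, for all windows $I\ni t$ and all $h\in\mathcal H$.

| Candidate | Value $\tilde u$ | Radius $r$ | Distance $D$ |
|---|---|---|---|
| raw | $z_t$ | $\sigma$ | $0$ |
| plain | $\lvert I\rvert^{-1}\sum_{s\in I}z_s$ | $\sigma\sqrt{2\ell/\lvert I\rvert}$ | $\max_{s\in I}d(s,t)$ |
| corrected, if (2) holds | $\tilde u(I,h,c_h(t))$ | $r(I,h,c_h(t))$ | $\operatorname{diam}I+2\sqrt n\,h$ |

The estimate $\hat u_t$ is the $u$-part of a solution of the convex program
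$$\min_{u,\ \lambda\ge0}\ \lambda\quad\text{subject to}\quad\|u-\tilde u\|\le r+\lambda D\ \text{ for every candidate}.\tag{6}$$
If the program is infeasible, we set $\hat u_t=z_t$. This rule is a variant of the intersection of confidence sets [Lepski, 1990, Goldenshluger and Nemirovski, 1997].

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$, the following hold for all windows $I$, all $t\in I$ and all $h\in\mathcal H$.

**(a)** Whether or not (2) holds,
$$\|\hat u_t-u_t\|\le2L\max_{s\in I}d(s,t)+2\sigma\sqrt{2\ell/|I|}.$$
If the corrected candidates are omitted, this part holds without Assumption 3.

**(b)** If (2) holds, then
$$\|\hat u_t-u_t\|\lesssim_n L(\operatorname{diam}I+h)+a_h\frac{\sqrt{\ell N_t^*}}{N_t}.$$
Here $N_t=\#\{s\in I:\|y_s-y_t\|_\infty\le h/2\}$, and $N_t^*=\max\{N_s:s\in I,\ \|y_s-y_t\|_\infty\le5R\}$.

**(c)** If (2) holds and $c_h(s)$ takes $M$ distinct values on $I$, then
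$$\frac1{|I|}\sum_{s\in I}\|\hat u_s-u_s\|\lesssim_n L(\operatorname{diam}I+h)+a_h\sqrt{\frac{\ell M}{|I|}}.$$

*Proof.* In Appendix B. □

Part (a) is elementary, and the main content is in (b) and (c). When $N_t^*\lesssim N_t$, the stochastic term in (b) is $a_h\sqrt{\ell/N_t}$, as in nearest-neighbour regression with independent label noise. For a time-invariant policy with both counts of order $Th^n$, this gives the rate $(\log T/T)^{1/(n+2)}$, which is the uniform rate of ordinary regression [Stone, 1982]. Part (c) needs no condition on how evenly the outputs are spread.

**Corollary 1.** Let $d_y=0$, and suppose the $H_\tau$ are invertible, so that $\mathcal B_t$ is defined. Then (a) implies $\|\hat u_t-u_t\|\lesssim\mathcal B_t(\delta/T)$ for all $t$. For a single $t$ and known $L$, one plain candidate has error $\lesssim\mathcal B_t(\delta)$ with probability $1-\delta$.

*Proof.* In Appendix B. □

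The gain can be large even in open loop. If $A$ is the identity and $d(s,t)=|s-t|$, then
$$\mathcal B_t(\delta)\ge L\min_\tau\frac1\tau\sum_{i\le\tau}|i-t|\ge\frac{L(t-1)}4,$$
whereas (a) gives error $\lesssim(Lb^2\ell)^{1/3}+b\sqrt{\ell/T}$.

**Several demonstrations.** The proof applies unchanged to independent demonstrations laid end to end, with $T$ the total number of transitions. Take the metric of Curi et al., in which $d_\tau$ compares clock times. The samples at one clock time then form a window of diameter zero. For $N$ demonstrations of fixed length with bounded outputs, (c) gives average error $O((\log N/N)^{1/(n+2)})$.

### 4.3 Extensions to partially observed and time varying dynamical systems

Consider a system $(A_t,B_t,C_t)$ that is invertible with delay $k\ge1$. By this we mean that there are matrices $G_{t,j}$ with $\sum_{j=0}^kG_{t,j}y_{t+j}=u_t$ for all noise-free trajectories started from any state at time $t$. If $B_t$ and $C_t$ have full column rank, we can take
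$$k=1,\qquad G_{t,1}=B_t^+C_{t+1}^+,\qquad G_{t,0}=-B_t^+A_tC_t^+.$$
The definition also covers strongly observable systems with fewer outputs than states.

Given $y_{1:T+k}$, linearity yields
$$z_s:=\sum_{j=0}^kG_{s,j}y_{s+j}=u_s+G_{s,0}\nu_s+\sum_{j=1}^k\xi_{s,j}.$$
Here $\xi_{s,j}$ is a known linear function of $(\epsilon_{s+j-1},\nu_{s+j})$, with norm at most some $\sigma_j$. Set
$$\mu=\max_s\|G_{s,0}\|,\qquad\sigma=\mu b+\sum_j\sigma_j,\qquad\ell=\log(4(k+1)T^2/\delta).$$
Replace $A$ by $-G_{s,0}$ in (3), and multiply (5) by $k$. Theorem 1 then holds, with an extra factor $k$ in the stochastic terms of (b) and (c). In Appendix B one only replaces $x_s$ by $C_sx_s$ and treats $k+1$ sums instead of two.

## 5 Optimality

Let $B=C=I$ and $d(s,t)=\|y_s-y_t\|$, and fix $A,b,L,R$. For a sensor law $P$, let $\mathcal C(P)$ consist of all time-invariant $L$-Lipschitz policies, together with laws of the initial state and process noise, for which Assumption 2 holds and the outputs lie in $[-R,R]^n$ almost surely. The risk of an estimator is
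$$\mathcal R(\hat u;P)=\sup_{\mathcal C(P)}\ \mathbb E\,\frac1T\sum_{t=1}^T\|\hat u_t-u_t\|.$$

**Theorem 2.** Let $h\in\mathcal H$ be within a factor two of $RT^{-1/(n+2)}$, and let $T$ be large enough that $h\log T\le b$.

**(a)** For every $P$, the estimator $\hat u_t=\tilde u([T],h,c_h(t))$, with $\hat y_s=0$, satisfies
$$\mathcal R(\hat u;P)\lesssim_n\big(LR+\sigma+\mu\sqrt{bR}\big)\,T^{-1/(n+2)}.$$

**(b)** The same bound holds for unknown $P$, if (4) is solved for the empirical law of $J\ge T\log T$ independent draws from $P$, independent of the demonstration.

**(c)** Suppose $A+F$ has spectral radius less than one for some matrix $F$ with $\|F\|<L$. There are $R_0,T_0,c_0>0$, depending only on $A,F,L,b$, such that for all $R\ge R_0$, all $T\ge T_0$, every $P$ and every estimator,
$$\mathcal R(\hat u;P)\ge c_0T^{-1/(n+2)}.$$
This remains true if the estimator also observes the states.

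*Proof.* In Appendix C. □

The draws in (b) can be obtained by recording the sensor while it measures a known state.

## 6 Conclusion

Under feedback, an unknown sensor law can prevent consistent input estimation. Once the sensor is calibrated, every bounded noise law permits the rate of a noiseless sensor. Our optimality result concerns the dependence of the average error on $T$. We have not determined the optimal dependence on $n,L,b,R$, or whether $N_t^*$ can be replaced by $N_t$ in the pointwise bound.

## Appendix A: Proof of Proposition 1

We begin with the polynomial inequality. In its statement and proof, integrals use the uniform probability measure on the circle.

**Lemma 1.** Let $\Phi,\Psi$ be complex trigonometric polynomials of degrees at most $m$ and $k$, where $1\le m\le k$. Then
$$\|\Phi'\Psi\|_1\le3\sqrt{mk}\,\|\Phi\Psi\|_2.$$

*Proof.* Assume $\Phi\ne0$. Let $E_j$ be the space of trigonometric polynomials of degree at most $j$. Choose a basis $(p_i)$ of $E_{2k}$ that is orthonormal in $L^2(|\Phi|^2)$, and put $K=\sum_i|p_i|^2$.

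As in Hörmander's argument, we use $\Phi$ and $\bar\Phi$ together. For any $p\in E_{2k}$,
$$\tfrac12|(\Phi p)'|^2+\tfrac12|(\bar\Phi p)'|^2=|\Phi'p|^2+|\Phi|^2|p'|^2+(|\Phi|^2)'\operatorname{Re}(p'\bar p).$$
Integrating the last term by parts gives
$$\|\Phi'p\|_2^2=\tfrac12\|(\Phi p)'\|_2^2+\tfrac12\|(\bar\Phi p)'\|_2^2+\operatorname{Re}\int|\Phi|^2p''\bar p.$$

Sum this identity over $p=p_i$. Both $(\Phi p_i)$ and $(\bar\Phi p_i)$ are orthonormal families in $E_{2k+m}$ for the unweighted inner product. Completing them to bases shows that the first two terms together contribute at most $\sum_{|j|\le2k+m}j^2$. The last terms sum to the trace of $p\mapsto p''$ on $E_{2k}$. A trace does not depend on the inner product, so it equals $-\sum_{|j|\le2k}j^2$. Hence
$$\int|\Phi'|^2K\le2m(2k+m)^2\le18mk^2.$$

Let $\mathsf D(\theta)=(2k+1)^{-1}\sum_{|j|\le k}e^{ij\theta}$, so that $\mathsf D(0)=1$ and $\|\mathsf D\|_2^2=1/(2k+1)$. Expand $\Psi(\cdot)\mathsf D(\cdot-\theta)\in E_{2k}$ in the basis $(p_i)$ and evaluate at $\theta$. By Cauchy–Schwarz,
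$$|\Psi(\theta)|^2\le K(\theta)G(\theta),\qquad G(\theta)=\int|\Phi\Psi|^2(\vartheta)\,|\mathsf D(\vartheta-\theta)|^2\,d\vartheta.$$
Since $\int G=\|\Phi\Psi\|_2^2/(2k+1)$, a second application of Cauchy–Schwarz gives
$$\|\Phi'\Psi\|_1^2\le\int|\Phi'|^2K\cdot\int G\le9mk\|\Phi\Psi\|_2^2.\qquad\square$$

We now prove the proposition. Put $\Gamma^2=(b+h\log T)(R+h\log T)$. Problem (4) separates over the $n$ coordinates of $v_0$, so it suffices to bound the value for the first coordinate by a constant times $h^n\Gamma^2$.

**Step 1: Duality.** Define $\mathcal S:L^2(\mathbb R^n)\to L^2(\Omega)$ by $\mathcal Sv=\mathbb E\,v(\cdot+\nu)$. Extending functions on $\Omega$ by zero, we have $\mathcal S^*g=P*g$. Let $p(x)=\mathbb E[\nu[1]\,w_0(x+\nu)]$ on $\Omega$. We will show that
$$|\langle p,g\rangle|\lesssim h^{n/2}\Gamma\big(\|P*g\|_2+\|g\|_2/T\big)\quad\text{for all }g\in L^2(\Omega).\tag{7}$$

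Granting this, take $g=(\mathcal S\mathcal S^*+T^{-2})^{-1}p$ and use $\mathcal S^*g$ as the first coordinate of $v_0$. The residual is $p-\mathcal S\mathcal S^*g=T^{-2}g$. The objective therefore equals
$$\|P*g\|_2^2+T^{-2}\|g\|_2^2=\langle p,g\rangle.$$
By (7), this number is at most a constant times $h^{n/2}\Gamma$ times its own square root. This is the desired bound.

**Step 2: One frequency band.** Write $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ and $\varphi(\omega)=\mathbb Ee^{-i\omega\cdot\nu}$. Split $\omega=(\xi,\omega')$, fix $\omega'$, and put
$$q(\xi)=\varphi(\xi,\omega'),\qquad U(\xi)=\hat g(\xi,\omega'),\qquad a=\sqrt{2R}\,\|U\|_2.$$
For $j\ge0$ we have $|q^{(j)}|\le b^j$. The function $U$ is the transform of a function supported in $[-6R,6R]$, so Cauchy–Schwarz and Plancherel give $|U^{(j)}|\le(6R)^ja$.

Fix $\Theta\ge1/h$, and set
$$\gamma=\frac1{T\sqrt{R\Theta}},\qquad m=\lceil2e^2b\Theta+\log(1/\gamma)\rceil,\qquad k=\lceil12e^2R\Theta+\log(1/\gamma)\rceil.$$
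Let $q_m,U_k$ be the Taylor polynomials at zero of degrees $m,k$. Since $x^j/j!\le e^{-j}$ for $j\ge e^2x$, on $[-2\Theta,2\Theta]$ we have
$$|q-q_m|\le\gamma,\qquad|q'-q_m'|\le b\gamma,\qquad|U-U_k|\le a\gamma.$$
It follows that $|qU-q_mU_k|\le3a\gamma$ and $|q'U-q_m'U_k|\le3ab\gamma$ there.

Apply Lemma 1 to $\Phi(\theta)=q_m(2\Theta\cos\theta)$ and $\Psi(\theta)=U_k(2\Theta\cos\theta)\sin\theta$. Substitute $\xi=2\Theta\cos\theta$, and use $|\sin\theta|\ge\sqrt3/2$ for $|\xi|\le\Theta$. This gives
$$\int_{-\Theta}^{\Theta}|q_m'U_k|\lesssim\sqrt{mk/\Theta}\,\Big(\int_{-2\Theta}^{2\Theta}|q_mU_k|^2\Big)^{1/2}.$$
Restoring the Taylor remainders and using $b\Theta\le\sqrt{mk}$, we obtain
$$\int_{-\Theta}^{\Theta}|q'U|\lesssim\sqrt{mk/\Theta}\,\big(\|qU\|_2+a\gamma\sqrt\Theta\big).$$
Here $a\gamma\sqrt\Theta=\sqrt2\|U\|_2/T$. Moreover, $R/h\le T$ and $h\Theta\ge1$ imply $\log(1/\gamma)\le2h\Theta\log T$, so $mk\lesssim\Theta^2\Gamma^2$. Therefore
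$$\int_{-\Theta}^{\Theta}|q'U|\lesssim\Gamma\sqrt\Theta\,\big(\|qU\|_2+\|U\|_2/T\big).\tag{8}$$

**Step 3: Summing the bands.** The transform of $w_0$ factors as $\hat w_0(\omega)=\eta(\xi)\tilde\eta(\omega')$, where
$$|\eta(\xi)|\le\min(h,2/|\xi|),\qquad\|\tilde\eta\|_2=(2\pi h)^{(n-1)/2}.$$
Applying (8) with $\Theta=2^i/h$ gives
$$\int|\eta q'U|\le\sum_{i\ge0}4h2^{-i}\int_{|\xi|\le2^i/h}|q'U|\lesssim\Gamma\sqrt h\,\big(\|qU\|_2+\|U\|_2/T\big).$$
By Plancherel, $|\langle p,g\rangle|\le(2\pi)^{-n}\int|\hat w_0\,\partial_1\varphi\,\hat g|$. Cauchy–Schwarz in $\omega'$ now yields
$$|\langle p,g\rangle|\lesssim(2\pi)^{-n/2}h^{n/2}\Gamma\big(\|\varphi\hat g\|_2+\|\hat g\|_2/T\big).$$
By Plancherel again, this is (7). □

## Appendix B: Proofs of Theorem 1 and Corollary 1

We use two inequalities of Pinelis [1994, Theorems 3.4 and 3.5] for martingale differences $D_s$ in a Hilbert space. Each fails with probability at most $2e^{-x}$.

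- If $\|D_s\|\le a$, a sum of $k$ terms has norm at most $a\sqrt{2kx}$.
- If also $\sum_s\mathbb E_{s-1}\|D_s\|^2\le\varsigma^2$ almost surely, the sum has norm at most $\varsigma\sqrt{2x}+2ax/3$.

**Lemma 2.** Let $X_1,\dots,X_T$ be adapted vectors with $\|X_s\|\le a$, and let $V=\sum_s\|X_s\|^2$ and $x\ge1$. With probability at least $1-3Te^{-x}$,
$$\Big\|\sum_s(X_s-\mathbb E_{s-1}X_s)\Big\|\le2\sqrt{xV}+4ax.$$

*Proof.* Let $U=\sum_s\mathbb E_{s-1}\|X_s\|^2$. For each $j\in[T]$, stop just before the partial sums of $U$ exceed $ja^2$, and apply the second inequality above. Outside an event of probability $2Te^{-x}$, the norm is at most $\sqrt{2x(U+a^2)}+4ax/3$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(U/(2a^2)-V/a^2)\le1$. Hence $U\le2V+2a^2x$, except with probability $e^{-x}$. Combine the two bounds and use $\sqrt6+4/3<4$. □

**Kernel estimates.** The function $w$ is a product of quadratic B-splines. It is nonnegative, vanishes outside $[-3h/2,3h/2]^n$, and is at least $8^{-n}$ on $[-h,h]^n$.

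The density $\kappa*\kappa$ is supported in $[-h,h]^n$, and its translates by $h\mathbb Z^n$ sum to $h^{-n}$. Jensen's inequality therefore gives, for every $g\in L^2$,
$$\|(\kappa*\kappa*g)(y)\|^2\le h^{-n}\!\int_{y+[-h,h]^n}\!\|g\|^2,\qquad\sum_{c\in h\mathbb Z^n}\|(\kappa*\kappa*g)(y-c)\|^2\le h^{-n}\|g\|_2^2.\tag{9}$$
Let $\rho(x)=\mathbb E[v(x+\nu)-\nu w(x+\nu)]$. Applying (9) to $w_0$, to $v_0$ and to the residual in (4), we obtain
$$\sum_ce_s(c)^2\le a_h^2,\qquad\|\rho(x)\|\le\Lambda_h/T\quad\text{for }\|x\|_\infty\le5R.\tag{10}$$

**Validity of the candidates.** We show that, with probability at least $1-\delta$, every candidate at every time $t$ satisfies
$$\|\tilde u-u_t\|\le r+LD.\tag{11}$$
For raw candidates this is (1). For plain candidates, apply Pinelis's first inequality separately to $\sum_{s\in I}A\nu_s$ and $\sum_{s\in I}(\epsilon_s+\nu_{s+1})$. The total failure probability is at most $4T^2e^{-\ell}=\delta/2$.

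For a corrected candidate, (1) and (3) give
$$\tilde u=\frac1{W_c}\sum_{s\in I}\chi_s(c)w(y_s-c)u_s+\frac{Z_c}{W_c},\qquad Z_c=\sum_{s\in I}(X_s+X_s'),\tag{12}$$
where
$$X_s=\chi_s(c)A\big[v(y_s-c)-\nu_sw(y_s-c)\big],\qquad X_s'=\chi_s(c)w(y_s-c)(\epsilon_s+\nu_{s+1}).$$
Both vectors have norm at most $e_s(c)\le a_h$. For $c=c_h(t)$, the first term in (12) averages inputs with $\|y_s-y_t\|_\infty\le2h$, so it is within $LD$ of $u_t$.

Let $\mathcal F_s$ be generated by $(x_1,\nu_{1:s},\epsilon_{1:s})$, and $\mathcal G_s$ by $(x_1,\nu_{1:s},\epsilon_{1:s-1})$. For fixed $c$, the vector $X'_s$ is $\mathcal G_{s+1}$-measurable and centred given $\mathcal G_s$. The vector $X_s$ is $\mathcal F_s$-measurable, and
$$\mathbb E[X_s\mid\mathcal F_{s-1}]=\chi_s(c)A\rho(x_s-c).$$
Under (2), $\chi_s(c)=1$ implies $\|x_s-c\|_\infty\le b+4R\le5R$. By (10), these conditional means have total norm at most $\mu\Lambda_h\le a_h$.

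To take a union bound over centres, list the points of $h\mathbb Z^n$ in the order in which $\chi_s(c)$ first equals one, breaking ties lexicographically. At most $T(6R/h+1)^n\le T(7T)^n$ points are listed. Whether the $j$th point has appeared by time $s$, and its value if so, are determined by $y_{1:s-1}$. Its summands vanish before it appears. The measurability and conditional-mean statements above therefore also hold for the $j$th listed point.

Apply Lemma 2 with $x=\ell'$ to both sums, for every window, bandwidth and list position. The total failure probability is at most $6T^5(7T)^ne^{-\ell'}\le\delta/2$. Outside this event, (2) implies $\|Z_c\|\le4\sqrt{\ell'V_c}+8a_h\ell'+a_h$. This proves (11).

**Selection.** By (11), the pair $(u_t,L)$ is feasible in (6). The raw constraint confines $u$ to a compact set, so the minimum is attained, with $\lambda\le L$. Hence
$$\|\hat u_t-u_t\|\le2(r+LD)\quad\text{for every candidate}.\tag{13}$$
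The plain candidates give (a), and the raw candidate gives $\|\hat u_t-u_t\|\le2\sigma\le2a_h$.

**Part (b).** Let $c=c_h(t)$. Then $W_c\ge8^{-n}N_t$. Every $s$ with $\chi_s(c)=1$ has $\|y_s-y_t\|_\infty\le5R$. A cube of side $2h$ splits into $4^n$ cubes of side $h/2$, so it contains $y_s$ for at most $4^nN_t^*$ such indices $s\in I$. Summing the first inequality in (9) over $s$ gives $V_c\le4^na_h^2N_t^*$.

If $N_t^*\ge\ell$, then (5) and (13) prove (b). Otherwise $\sqrt{\ell N_t^*}\ge N_t$, and the raw bound suffices.

**Part (c).** At most $8^nW_c$ indices $s\in I$ have $c_h(s)=c$. Also $\sum_cV_c\le a_h^2|I|$ by (10). Summing over the $M$ occupied centres and using Cauchy–Schwarz,
$$\sum_{s\in I}r(I,h,c_h(s))\lesssim_n\sum_c\big(\sqrt{\ell V_c}+a_h\ell\big)\le a_h\sqrt{\ell M|I|}+a_h\ell M.$$
With (13), this proves (c) when $\ell M\le|I|$. Otherwise the raw bound suffices. □

**Proof of Corollary 1.** Take the minimizing $\alpha$ in $\mathcal B_t$, and let $S=\sum_{i=0}^T\beta_i$. The matrices $H_\tau^{-1}A^{\tau-i}$ sum to the identity over $1\le i\le\tau$, and to $A$ over $0\le i<\tau$. Hence $S\ge\max(1,\mu)$ and $\sigma\le3bS$.

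Let $I$ be the window of radius $2\alpha^\top q_t$ about $t$. By Markov's inequality, the indices in $[T]\setminus I$ carry $\beta$-mass at most $1/2$. Thus $I\cup\{0\}$ carries mass at least $S/2$, and Cauchy–Schwarz gives $\alpha^\top Q\alpha\ge S^2/(8|I|)$. The right side of (a) is therefore
$$\lesssim L\alpha^\top q_t+b\sqrt{\ell\,\alpha^\top Q\alpha}.$$
This proves the first claim. For known $L$, the window $I$ can be chosen in advance. Pinelis's first inequality then gives the same bound for its plain candidate, with $\log(4/\delta)$ in place of $\ell$. □

## Appendix C: Proof of Theorem 2

**Part (a).** The centres $c_h(t)$ lie in a fixed set of $M=(2R/h+1)^n\lesssim_nT^{n/(n+2)}$ grid points. By (12) and the counting argument for Theorem 1(c),
$$\frac1T\sum_t\|\hat u_t-u_t\|\le2\sqrt nLh+\frac{8^n}T\sum_c\|Z_c\|.$$
Orthogonality of martingale differences gives $\mathbb E\|Z_c\|\le a_h+2(\mathbb EV_c)^{1/2}$. By (10), $\sum_c\mathbb E\|Z_c\|\le a_h(M+2\sqrt{MT})$. Proposition 1 completes the proof.

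**Part (b).** Condition on the empirical law $P_J$. Proposition 1 gives the deterministic bound $\Lambda_h\lesssim_n\sqrt{bR}$. The only change in the argument is that $\rho$, computed under $P$, acquires the extra term $\kappa*g$, where
$$g=\kappa*\int\big[v_0(\cdot+\nu)-\nu w_0(\cdot+\nu)\big]\,d(P-P_J)(\nu).$$
By Plancherel, $\|g\|_2\le\Delta\,h^{n/2}(\Lambda_h+b)$, where
$$\Delta=\sup_\omega|\hat\kappa(\omega)|\,\Big\|\int(1,\nu/b)\,e^{i\omega\cdot\nu}\,d(P-P_J)(\nu)\Big\|.$$
The second inequality in (9) also holds with a single convolution. The sum of $\|(\kappa*g)(x-c)\|$ over the $M$ centres is therefore at most $\sqrt M\Delta(\Lambda_h+b)$, for every $x$. The risk bound increases by $\lesssim_n\mu\sqrt{bRM}\,\mathbb E\Delta$, so it suffices to show $\mathbb E\Delta\lesssim_nT^{-1/2}$.

The integrand in $\Delta$ has norm at most $\sqrt2$ and is $\sqrt2b$-Lipschitz in $\omega$. For $\|\omega\|_\infty>J/h$ we have $|\hat\kappa(\omega)|\le2/J$. Cover the remaining cube by a grid of mesh $1/(bJ)$, which has at most $(3J^2T)^n$ points. Pinelis's first inequality and a union bound give
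$$\mathbb E\Delta\lesssim_n\sqrt{\log(JT)/J}\lesssim T^{-1/2}.$$

**Part (c).** We adapt Assouad's method [Tsybakov, 2009, Chapter 2] to the closed loop. In this part, implicit constants depend only on $A,F,L,b$.

*Construction.* Give $x_1$ and the $\epsilon_t$ an even density $p$, supported in the ball of radius $b$, with $\sqrt p$ smooth. Whatever $P$ is, the conditional density of $y_t$ given the earlier states and outputs is then at most $\sup p$. Put
$$R_0=b+(2+\|F\|)\,b\sum_{j\ge0}\|(A+F)^j\|,$$
and now let $h=T^{-1/(n+2)}$. Cover $[-R_0,R_0]^n$ by $M\lesssim h^{-n}$ grid cubes $K_j$ of side $h$. Define
$$\psi_j(y)=\min\{1,\operatorname{dist}(y,\mathbb R^n\setminus K_j)/(\gamma h)\}.$$
The part of these cubes where $\sum_j\psi_j<1$ has volume at most $2n\gamma Mh^n$. Fix $\gamma>0$, independently of $T$, so that this volume is at most $1/(2\sup p)$.

For $\theta\in\{\pm1\}^M$ and a fixed unit vector $e$, let
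$$f_\theta(y)=Fy+\zeta h\sum_j\theta_j\psi_j(y)\,e,\qquad0<\zeta\le\min\{b,\gamma(L-\|F\|)\}.$$
This policy is $L$-Lipschitz. The state obeys $\|x_{t+1}-(A+F)x_t\|\le(2+\|F\|)b$, so $\|y_t\|\le R_0$. All these instances therefore belong to $\mathcal C(P)$.

Let $\mathbb P_\theta$ be the law of the states and outputs, and put $Y_j=\sum_{t\le T}\psi_j(y_t)$. The choice of $\gamma$ gives the first of the bounds
$$\sum_j\mathbb E_\theta Y_j\ge T/2,\qquad\mathbb E_\theta Y_j^2\lesssim(Th^n)^2.\tag{14}$$
For the second, the number of visits to $K_j$ is stochastically dominated by a binomial variable with mean $O(Th^n)$, and $Th^n\ge1$.

*Neighbouring instances are close.* Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. The sensor law is the same in both instances. Their transition densities for $x_{t+1}$ agree unless $y_t\in K_j$, in which case they are translates by at most $2\zeta h$. Since $\sqrt p$ is smooth, their Hellinger affinity $\omega_t$ satisfies
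$$0\le1-\omega_t\lesssim\zeta^2h^2\,\mathbb 1\{y_t\in K_j\}.$$

Let $\bar{\mathbb E}$ refer to the process whose state transitions are the normalized geometric means of these two densities. For large $T$ we have $\omega_t\ge1/2$, so those transitions have density at most $2\sup p$. The affinity of $\mathbb P_\theta$ and $\mathbb P_{\theta^j}$ equals
$$\bar{\mathbb E}\prod_t\omega_t\ge1-\bar{\mathbb E}\sum_t(1-\omega_t)\ge1-O(\zeta^2h^2Th^n)=1-O(\zeta^2).$$
Their total variation distance is consequently $\mathrm{TV}\lesssim\zeta$.

*The risk.* For any estimator, let
$$\mathcal L_j(\theta)=\sum_t\mathbb 1\{\psi_j(y_t)>0\}\,\|\hat u_t-f_\theta(y_t)\|.$$
On every trajectory, $\mathcal L_j(\theta)+\mathcal L_j(\theta^j)\ge2\zeta hY_j$. By Cauchy–Schwarz,
$$\mathbb E_\theta\mathcal L_j(\theta)+\mathbb E_{\theta^j}\mathcal L_j(\theta^j)\ge2\zeta h\int Y_j\,d(\mathbb P_\theta\wedge\mathbb P_{\theta^j})\ge2\zeta h\Big(\mathbb E_\theta Y_j-\sqrt{\mathrm{TV}\cdot\mathbb E_\theta Y_j^2}\Big).$$
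Sum over $j$, average over $\theta$, and use (14). The result is
$$\mathcal R(\hat u;P)\ge\zeta h\big(1/2-O(\sqrt\zeta)\big).$$
For a sufficiently small fixed $\zeta$, this is at least $(\zeta/4)\,T^{-1/(n+2)}$. □
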